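# Deadline-Aware Highest Latency First Scheduling: Conditions for Sample-Path Optimality and Tight Bounds under Flow-Line Regeneration

Claude

*Autonomous unpublished manuscript*

*Abstract*—Deadline-aware highest latency first (HLF-D) is a scheduling policy of Sinha and Roy for industrial sensor-actuator networks. It was claimed to maximize the expected utility of information even when flow-lines broken by a missed deadline are later restored. We show that the claim fails with three sensors, and we replace it with optimality theorems and sharp bounds. Let deadline conflicts be resolved in favor of the freshest sample. If all policies face the same arrivals, HLF-D minimizes the sorted vector of flow-line latencies, with a dropped sample counted as infinitely late. This holds in every slot, against every policy, for any number of channels whose states are observed. In a closed loop with i.i.d. setup times and deadlines, the arrival assumption is unnecessary for the original objective, which HLF-D maximizes among work-conserving policies that drop nothing. We then admit non-anticipative work-conserving policies that drop samples, on one Bernoulli channel with reciprocal freshness and zero initial latencies. With common arrivals, reset times at most $R$, and restored samples valued no higher than first attempts, the worst-case ratio of the optimum to HLF-D is exactly the harmonic number $H_{R+1}$. For the closed loop with $M$ sensors and the original utility formula, the ratio lies between $H_M$ and $2H_M$.

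## I. INTRODUCTION

A controller in an industrial cyber-physical system depends on recent information about its plant. Age of information [1] measures how recent that information is. When many sensors share a wireless medium, the scheduler decides which information becomes stale and which deadlines are missed.

### A. Background and Motivation

Sinha and Roy [2] consider $M$ sensor-actuator loops, called *flow-lines*, that share an unreliable channel. A waiting sample loses utility as its latency grows. A missed hard deadline breaks the flow-line, which returns after a reset time. HLF-D serves a sample that is about to be dropped if there is one, and otherwise serves the sample of highest latency.

The main result of that paper, [2, Theorem-I], asserts that HLF-D maximizes the expected total utility of the active samples. The proof assumes that new arrivals do not depend on the policy. It also uses the claim that no competitor has more active samples than HLF-D.

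The assumption is restrictive, because in a closed loop each arrival is triggered by an earlier service. The claim is false, because a restored line can be active when HLF-D has nothing left to serve. We therefore ask against which policies HLF-D is optimal, and how much it can lose against the others.

### B. Related Literature

The closest works are [2] and its predecessor [3], which introduces HLF-D for one channel and permanent drops. Both seek a slot-by-slot comparison of utility vectors under policy-independent arrivals. The model without deadlines appears in [4].

Kadota et al. [5] prove that serving the highest age first is optimal in symmetric broadcast networks. Sun, Uysal-Biyikoglu and Kompella [6] and Sun and Kompella [7] obtain optimality for all symmetric nondecreasing age penalties under synchronized arrivals, the latter with several servers and transmission errors. A recent sample-path version appears in [8]. We take the comparison of sorted vectors from this literature. Those models have no deadline that forces a young sample ahead of an old one, and no regeneration.

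Without deadlines, HLF-D is first-come-first-served, whose extremal properties are classical [9], [10]. Deadline-ordered service is known to minimize losses [11] and lateness [12] in various queueing models. Our proofs also use two standard devices: monotonicity of Lindley's recursion [13], and the bounding of a backlog difference at times of unused capacity, as in [14].

### C. Contribution

The first three results use the freshest-first conflict rule of [3], extended to several channels.

- *Dominance over all policies.* With common arrivals, HLF-D has the smallest sorted staleness vector in every slot, for every capacity sequence. The competitor may idle, drop samples and know the future (Theorem-I). This covers the multi-server setting proposed in [2, Sec. VI] when channel states are observed.

- *Removal of the arrival assumption.* In a closed loop with i.i.d. setup times and deadlines, HLF-D simultaneously optimizes expected utility, latency and jitter among work-conserving policies that drop nothing (Theorem-II).

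- *The exact price of regeneration.* Take one Bernoulli channel, common arrivals, zero initial latencies, freshness $(\ell+1)^{-\beta}$ at latency $\ell$, and the attempt ordering postulated in [2]. Against non-anticipative work-conserving policies, the worst-case ratio is exactly $\sum_{k=1}^{R+1}k^{-\beta}$, where $R$ bounds the reset times (Theorem-III). Thus [2, Theorem-I] fails for every $R\ge1$.

- *A closed-loop guarantee with drops.* Keep that channel, freshness function, initial condition and policy class, but use the i.i.d. closed loop and the explicit utility formula of [2]. The ratio is at most $2\sum_{k=1}^{M}k^{-\beta}$ under any conflict rule. For the rules of [2] and [3], this is tight within a factor of two (Theorem-IV).

### D. Organization

Sec. II gives the model, and Sec. III gives the objectives and assumptions. Sec. IV contains the theorems and their proofs. Sec. V presents a small counterexample and examines the hypotheses. Sec. VI concludes.

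### E. Notation

The superscript $H$ refers to HLF-D and the superscript $\pi$ to a competitor. A *run* is one realization of the system under a policy. Quantities indexed by $t$ are measured at the start of slot $t$, after that slot's arrivals and regenerations. We write $z^+=\max(z,0)$.

**TABLE-I. List of Notations**

| Notation | Description |
|---|---|
| $M$, $T$ | Number of flow-lines and time horizon |
| $C_t$ | Number of samples that can be served in slot $t$ |
| $a_j$, $D_j$ | Arrival slot and relative deadline of sample $j$ |
| $S_t$ | Set of active samples |
| $A_t$ | Number of samples that have arrived by slot $t$ |
| $d_t$ | Number of samples served before slot $t$ |
| $Q_t=A_t-d_t$ | Backlog, including hibernating lines |
| $Y_t(\ell)$ | Number of active first attempts with latency at most $\ell$ |
| $V_t$ | Total utility of the active samples |

## II. SYSTEM MODEL

Time runs over the slots $1,\dots,T$. Each flow-line is *asleep*, *active* or *hibernating*. When a line wakes, a sample $j$ arrives at the start of a slot $a_j$ and begins its *first attempt*, with relative deadline $D_j\ge1$. Its latency in slot $t$ is $t-a_j$. The word "sample" refers to this pending request until it is served, however often the sensor refreshes its content.

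The initial condition specifies the first sample of each line. Samples already waiting may have $a_j\le0$. No sample has been dropped before slot 1.

In slot $t$, a policy serves at most $C_t\in\{0,1,2,\dots\}$ active samples. Here $C_t$ is the number of channels that are ON, and it is observed before scheduling. A line served in slot $s$ sleeps for a *setup time* $c\ge0$, and its next sample arrives in slot $s+c+1$.

An attempt that starts in slot $b$ with deadline $D$ is *critical* from slot $b+D-1$ onward. Conflicts among critical samples are handled as follows.

**Conflict avoidance:** *The critical samples are ranked freshest first. First attempts come first, in order of increasing latency, and later attempts follow. Ties are arbitrary. The top $C_t$ critical samples, or all of them if there are fewer, are **hard**. An unserved hard sample is dropped at the end of the slot. Every other unserved critical sample is graced and remains critical.*

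For one channel, this is the highest-utility rule of [3]. In [2], a graced sample is discounted by a penalty before it is ranked. That penalty enters neither the objective nor the proof in [2], and we discuss it in Sec. V.

A line whose sample is dropped in slot $s$ hibernates for a *reset time* $r\ge0$. In slot $s+r+1$ it becomes active again and starts a new attempt with a new deadline. The sample is then called *regenerated*. A regeneration does not count as an arrival.

A policy is *work-conserving* if it serves $\min(C_t,|S_t|)$ samples in every slot. It is *loss-free* if it serves every hard sample.

## III. MATHEMATICAL FORMULATIONS

A first attempt with latency $\ell$ has utility $u(\ell)$, where $u$ is nonnegative and nonincreasing. Regenerated samples have nonnegative utility. The explicit formula in [2], for a sample with latency $L$ within its $\xi$-th attempt, is

$$U=\big((\xi-1)D_{\max}+L+1\big)^{-\beta},\tag{1}$$

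where $D_{\max}$ bounds the deadlines. Up to a constant factor, the objective of [2] is $E[O^\pi]$, where

$$O^\pi=\sum_{t=1}^T V_t^\pi,\qquad V_t^\pi=\sum_{j\in S_t^\pi}U_{t,j},\tag{2}$$

and $U_{t,j}$ is the utility of sample $j$ in slot $t$.

We also measure the state of all $M$ lines. The *staleness* of a line is $0$ while it sleeps, equals its latency during a first attempt, and is $\infty$ while it hibernates or holds a regenerated sample. Let $x_t$ be the vector of these $M$ values in nonincreasing order.

Let $\Lambda=T-\min_j a_j$, which bounds every latency in the horizon. Each result below states which of the following assumptions it uses.

**Assumptions:**

**(A1) Common arrivals.** The runs being compared have the same capacities, arrival slots and first-attempt deadlines. This is Assumption I of [2], in the fuller form stated in [3].

**(A2) Symmetric closed loop.** The initial condition is fixed. Each service draws a fresh pair $(c,D)$, giving the setup time and the next deadline of the served line. These pairs are i.i.d. and independent of the exogenous capacity process. Nothing in a run depends on a pair before it is drawn.

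**(A3) Attempt ordering.** A regenerated sample has utility at most $u(\Lambda)$. This follows from the requirement in [2, eq. (13)] that a later attempt be less fresh than an earlier one. Formula (1) satisfies it when $D_{\max}\ge\Lambda$.

**(A4) One random channel.** The $C_t$ are i.i.d. Bernoulli with parameter $p\in(0,1]$. No sample arrives before slot 1, and $u(\ell)=(\ell+1)^{-\beta}$ with $\beta>0$. Runs are *non-anticipative*: the history up to and including the arrivals and regenerations of slot $t$ is independent of $(C_t,C_{t+1},\dots)$.

Under (A4) we write

$$G(n)=\sum_{k=1}^n k^{-\beta}.$$

For $\beta=1$, this is the harmonic number $H_n$.

Two elementary relations will be used repeatedly. First, put $\delta_\ell=u(\ell)-u(\ell+1)\ge0$. Then $u(L)=u(\Lambda)+\sum_{\ell=L}^{\Lambda-1}\delta_\ell$ for $0\le L\le\Lambda$, so (A3) gives

$$V_t\le u(\Lambda)\,|S_t|+\sum_{\ell=0}^{\Lambda-1}\delta_\ell\,Y_t(\ell).\tag{3}$$

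If no regenerated sample is active, (3) is an equality and (A3) is not needed.

Second, every policy satisfies $d_1=0$ and

$$d_{t+1}\le\min(d_t+C_t,\;A_t),\tag{4}$$

with equality for a work-conserving loss-free policy.

## IV. OPTIMALITY OF DEADLINE-AWARE HIGHEST LATENCY FIRST ALGORITHM

**Definition:** *In each slot, HLF-D serves all hard samples. It gives any remaining capacity to the other active samples in order of decreasing latency, with arbitrary ties.*

HLF-D is work-conserving and loss-free, so $Q^H_t=|S^H_t|$. For $C_t\le1$ it is the policy of [2], [3], and it can choose its sample without observing the channel.

### A. Common Arrivals

**Lemma-I:** *Assume (A1) and put $e_t=Q_t^\pi-Q_t^H=d_t^H-d_t^\pi$.*

*(a) For every policy $\pi$, $e_t\ge0$.*

*(b) If $\pi$ is work-conserving, all capacities are at most $K$ and all reset times are at most $R$, then $e_t\le KR$.*

*(c) If $\pi$ is work-conserving and no regeneration occurs within the horizon, then $|S_t^\pi|\le|S_t^H|$.*

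**Proof:** Part (a) follows from (4) by induction.

For (b), start from $e_1=0$. If $\pi$ serves $C_t$ samples in slot $t$, then $e_{t+1}\le e_t$. Otherwise it serves every active sample. In that case $e_{t+1}\le A_t-d_{t+1}^\pi$, and the right side is the number of lines hibernating in slot $t$. These lines were dropped in slots $t-R,\dots,t-1$, at most $K$ in each slot.

For (c), we have $|S_{t+1}^\pi|\le(|S_t^\pi|-C_t)^++A_{t+1}-A_t$. HLF-D satisfies the same recursion with equality, and induction completes the proof. ∎

The next lemma is the central step. While HLF-D holds an old sample, it serves younger samples only when their deadlines force it to. A competitor is exposed to the same deadlines.

**Lemma-II:** *Assume (A1) and fix an integer $a$. Call sample $j$ young if $a_j\ge a$, and old otherwise. Suppose HLF-D has an old active sample in slot $t$. Then no policy has more young active first attempts in slot $t$ than HLF-D.*

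**Proof:** Let $o$ be the old sample. In every slot $s<t$ in which a young sample is present, $o$ is active under HLF-D, has higher latency than that sample, and is not served. Hence

$$\text{HLF-D serves no young non-critical sample before slot }t.\tag{5}$$

By (5), every young sample that has arrived by slot $t$ and is not yet critical is still active under HLF-D. This settles the comparison for non-critical samples.

Let $Z_s$ be the number of young critical first attempts that are active in slot $s$. Let $B_s$ be the number of young samples with $a_j+D_j-1=s$. Neither $Z_1$ nor $B_s$ depends on the policy.

The $Z_s$ samples outrank all other critical samples, so $\min(Z_s,C_s)$ of them are hard. A hard sample ends its first attempt in that slot, whether it is served or dropped. Therefore

$$Z_{s+1}^\pi\le(Z_s^\pi-C_s)^++B_{s+1}.$$

HLF-D serves exactly $\min(Z^H_s,C_s)$ of its young critical samples. For $s<t$, (5) shows that all $B_{s+1}$ newly critical samples are active under HLF-D in slot $s+1$. Thus

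$$Z_{s+1}^H=(Z_s^H-C_s)^++B_{s+1}\qquad(s<t).$$

Induction gives $Z_t^\pi\le Z_t^H$. Adding the critical and non-critical counts proves the lemma. ∎

**Theorem-I:** *Assume (A1), with arbitrary capacities, deadlines and reset times.*

*(a) For every policy $\pi$ and every slot $t$, $x_t^H\le x_t^\pi$ componentwise.*

*(b) Let $\pi$ be work-conserving. Then $V_t^H\ge V_t^\pi$ for every $t$ in each of the following cases:*

- *(i) no regeneration occurs within the horizon, as when $\pi$ is loss-free or drops are permanent;*
- *(ii) all reset times are zero and (A3) holds.*

**Proof:** Fix $t$ and $\ell\ge0$. Either HLF-D has no sample of latency above $\ell$, or Lemma-II applies with $a=t-\ell$. Hence

$$Y_t^H(\ell)=Q_t^H\quad\text{or}\quad Y_t^H(\ell)\ge Y_t^\pi(\ell).\tag{6}$$

(a) Exactly $Q_t-Y_t(\ell)$ lines have staleness above $\ell$. By (6) and Lemma-I(a),

$$Q_t^H-Y_t^H(\ell)\le Q_t^\pi-Y_t^\pi(\ell).$$

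Suppose the $k$-th entry of $x_t^\pi$ is a finite number $\ell$. Then the right side is less than $k$, so the $k$-th entry of $x_t^H$ is at most $\ell$.

(b) We have $|S_t^\pi|\le|S_t^H|$, by Lemma-I(c) in case (i) and by Lemma-I(b) in case (ii). Both alternatives in (6) then give $Y_t^H(\ell)\ge Y_t^\pi(\ell)$. Now apply (3), which is an equality for HLF-D. ∎

**NOTE I.** Suppose a sleeping line, whose actuator is working normally, is credited with the full utility $u(0)$. Under (A1) and (A3), HLF-D then maximizes total utility in every slot against *all* policies, for any reset times. To see this, set $u(\infty)=u(\Lambda)$ and sum $u$ over the entries in part (a). The objective (2) behaves differently because it gives sleeping lines nothing and so rewards a larger backlog.

### B. The Closed Loop

Under (A2), we couple two runs by giving them the same capacities and the same i.i.d. list $(c_1,D'_1),(c_2,D'_2),\dots$. In each run, the $n$-th service uses the $n$-th pair, whichever line is served. Services within a slot are ordered by line index. Each service receives an unused pair, so each run has its correct distribution.

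**Lemma-III:** *Under this coupling, $A_t^\pi\le A_t^H$ for every policy $\pi$ and every $t$. If $\pi$ is work-conserving and loss-free, the two runs satisfy (A1).*

**Proof:** Let $\sigma_n$ be the slot of the $n$-th service. Let $A_t^0$ count the samples of the initial condition that arrive by slot $t$. Then

$$A_t=A_t^0+\#\{n:\sigma_n+c_n+1\le t\}.$$

Suppose $d_s^\pi\le d_s^H$ for all $s\le t$. Then $\sigma_n^H\le\sigma_n^\pi$ whenever $\sigma_n^\pi<t$, so $A_t^\pi\le A_t^H$. By (4), $d_{t+1}^\pi\le d_{t+1}^H$, which closes the induction.

If $\pi$ is work-conserving and loss-free, (4) is an equality in both runs. The same induction then gives $\sigma_n^\pi=\sigma_n^H$ for all $n$. In both runs, the $n$-th service produces an arrival in slot $\sigma_n+c_n+1$ with deadline $D'_n$. ∎

**Theorem-II:** *Assume (A2), with an arbitrarily distributed capacity process. Let $\pi$ be work-conserving and loss-free; it may know all capacities in advance. Then $E[O^H]\ge E[O^\pi]$. Moreover,*

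$$E\big[\Phi(x_1^H,\dots,x_T^H)\big]\le E\big[\Phi(x_1^\pi,\dots,x_T^\pi)\big]$$

*for every real function $\Phi$ that is nondecreasing in each entry.*

**Proof:** By Lemma-III, Theorem-I(a) and (b)(i) apply to every realization of the coupled runs. Take expectations. ∎

The average latency and RMS jitter of [2, eqs. (10), (11)] are such functions $\Phi$. In [2] they are compared only by simulation.

### C. The Exact Price of Regeneration

Assume (A4) and extend the channel sequence beyond $T$. Let $\theta_k(b)$ be the $k$-th ON slot at or after slot $b$. Define

$$g_k(b)=u\big(\theta_k(b)-b\big)\,\mathbf 1\{\theta_k(b)\le T\},\qquad f(b)=E[g_1(b)].$$

**Lemma-IV:** *Under (A4), $f$ is nonincreasing and*

$$E[g_k(b)]\le k^{-\beta}f(b).\tag{7}$$

*Furthermore, for every policy $\pi$,*

$$p\,E[O^\pi]=E\sum_{t=1}^T C_tV_t^\pi,\qquad\text{and}\qquad p\,E[O^H]\ge E\sum_j f(a_j^H).\tag{8}$$

**Proof:** Put $m=T-b+1$. We have $\theta_k(b)-b+1=X_1+\dots+X_k$, where the $X_i$ are i.i.d. geometric on $\{1,2,\dots\}$. Thus $f(b)=E[X_1^{-\beta}\mathbf 1\{X_1\le m\}]$, which is nonincreasing in $b$. By convexity of $z\mapsto z^{-\beta}$,

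$$\Big(\sum_{i=1}^kX_i\Big)^{-\beta}\mathbf 1\Big\{\sum_{i=1}^kX_i\le m\Big\}\le k^{-\beta}\cdot\frac1k\sum_{i=1}^kX_i^{-\beta}\,\mathbf 1\{X_i\le m\}.$$

Taking expectations gives (7).

The identity in (8) holds because $V_t^\pi$ is independent of $C_t$. Under HLF-D, sample $j$ is still active in slot $\theta_1(a_j)$ whenever that slot is within the horizon. Hence $\sum_tC_tV_t^H\ge\sum_jg_1(a_j)$. The number of arrivals in slot $b$ is independent of $g_1(b)$, so the right side has expectation $E\sum_jf(a_j)$. ∎

**Theorem-III:** *Assume (A1), (A3) and (A4), and let all reset times be at most $R$. Every work-conserving policy $\pi$ satisfies*

$$E[O^\pi]\le G(R+1)\,E[O^H].\tag{9}$$

*For each $R\ge0$ and $\beta>0$, no smaller constant is valid for all networks and horizons. This remains true if $p=1$ and every reset time equals $R$.*

**Proof:** We compare $\pi$ with a fictitious system in which each sample served by HLF-D keeps earning utility for $R$ further ON slots.

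For a slot $t$, let $\tau$ be the $R$-th most recent ON slot before $t$. Put $\tau=t$ if $R=0$, and $\tau=1$ if fewer than $R$ ON slots precede $t$. Let $\widetilde S_t$ consist of the samples that have arrived by slot $t$ and were not served by HLF-D before slot $\tau$. A sample served by HLF-D therefore belongs to $\widetilde S_t$ at exactly the next $R$ ON slots after its service, as far as the horizon permits. Define

$$\widetilde V_t=\sum_{j\in\widetilde S_t}u(t-a_j),\qquad \widetilde Y_t(\ell)=\#\{j\in\widetilde S_t:t-a_j\le\ell\}.$$

These quantities satisfy (3) with equality.

***Step 1: $Y_t^\pi(\ell)\le\widetilde Y_t(\ell)$ for all $t$ and $\ell$.*** Call a sample young if it arrives in slot $t-\ell$ or later, and old otherwise.

*Case 1: $\widetilde S_t$ contains an old sample $o$.* In slot $\tau$, $\pi$ has no more young active first attempts than HLF-D. If $a_o\le\tau$, this follows from Lemma-II applied in slot $\tau$. If $a_o>\tau$, no young sample has arrived by then. Adding the young arrivals in $(\tau,t]$ to the count for $\pi$ gives an upper bound on $Y_t^\pi(\ell)$. Adding them to the count for HLF-D gives exactly $\widetilde Y_t(\ell)$.

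*Case 2: every sample of $\widetilde S_t$ is young.* Let $s$ be the last ON slot before $t$ in which $\pi$ has no active sample, with $s=0$ if there is none. Let $n$ be the number of arrivals in $(s,t]$, and let $m$ be the number of ON slots in $(s,t)$.

Every first attempt active under $\pi$ in slot $t$ is among these $n$ arrivals. The backlog of $\pi$ in slot $s$ consists of at most $R$ hibernating lines, and it is taken to be zero if $s=0$. Also, $\pi$ serves a sample in each of the $m$ ON slots. Therefore

$$Y_t^\pi(\ell)\le\min(n,\;R+n-m)=n-(m-R)^+.$$

The interval $(s,\tau)$ contains $(m-R)^+$ ON slots. So HLF-D serves at most that many of the $n$ arrivals before $\tau$, and

$$\widetilde Y_t(\ell)=|\widetilde S_t|\ge n-(m-R)^+.$$

***Step 2: $\sum_tC_t|S_t^\pi|\le\sum_tC_t|\widetilde S_t|$.*** Let $\sigma_i^H$ and $\sigma_n^\pi$ be the successive service slots of the two runs within the horizon. In an ON slot $t$, either $S_t^\pi$ is empty or $t=\sigma_n^\pi$ for some $n$. In the latter case,

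$$|S_t^\pi|-|S_t^H|\le e_t=\#\{i\ge n:\sigma_i^H<\sigma_n^\pi\},$$

where the equality uses $d_t^\pi=n-1$ and $e_t\ge0$. Summing over the ON slots gives

$$\sum_tC_t\big(|S_t^\pi|-|S_t^H|\big)\le\sum_i\#\{n\le i:\sigma_n^\pi>\sigma_i^H\}.\tag{10}$$

Fix $i$, and let $m_i$ be the number of ON slots in $(\sigma_i^H,T]$. The $i$-th term on the right is at most $m_i$. If $m_i>0$, it is also at most

$$i-d^\pi_{\sigma_i^H+1}=e_{\sigma_i^H+1}\le R$$

by Lemma-I. Hence the right side of (10) is at most $\sum_i\min(R,m_i)$. By the definition of $\widetilde S_t$, this sum equals $\sum_tC_t(|\widetilde S_t|-|S_t^H|)$.

***Step 3: the upper bound.*** Steps 1 and 2, together with (3), give

$$\sum_tC_tV_t^\pi\le\sum_tC_t\widetilde V_t.$$

HLF-D serves sample $j$ no earlier than $\theta_1(a_j)$. The $k$-th ON slot after that service is thus no earlier than $\theta_{k+1}(a_j)$. Since $u$ is nonincreasing,

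$$\sum_tC_t\widetilde V_t\le\sum_tC_tV_t^H+\sum_j\sum_{k=2}^{R+1}g_k(a_j).$$

The number of arrivals in slot $b$ is independent of $g_k(b)$. Taking expectations and using Lemma-IV,

$$pE[O^\pi]\le pE[O^H]+\big(G(R+1)-1\big)E\sum_jf(a_j)\le G(R+1)\,pE[O^H].$$

This proves (9).

***Step 4: sharpness.*** For $R=0$ the constant is 1, so let $R\ge1$. Take $p=1$ and all reset times equal to $R$. Give each sample its own flow-line, with a setup time exceeding $T$ after service. Then (A1) holds for all policies.

There are *urgent* samples with deadline 1 and *ordinary* samples with deadline $R+2$. Regenerated attempts also have deadline $R+2$. Let $\pi$ serve a regenerated sample if one is active, otherwise the oldest ordinary sample, and otherwise an urgent sample.

The input begins with phases $h=1,\dots,R$. Phase $h$ follows a slot $s$, with $s=0$ for $h=1$, and lasts $h+R+1$ slots. We maintain the following invariant. After slot $s$, HLF-D has no backlog, while the backlog of $\pi$ consists of $h-1$ ordinary samples, one from each of the last $h-1$ slots.

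1. One urgent sample arrives in each of the slots $s+1,\dots,s+h$. One ordinary sample also arrives in slot $s+h$. HLF-D serves the urgent samples. Policy $\pi$ serves its $h$ ordinary samples and drops the urgent ones.

2. Nothing arrives in slot $s+h+1$. HLF-D serves its ordinary sample. Policy $\pi$ has no active sample, because its first regeneration is in slot $s+R+2>s+h+1$.

3. One ordinary sample arrives in each of the next $R$ slots, and HLF-D serves it at once. Policy $\pi$ does the same for the first $R-h$ of these slots. In the last $h$ slots, its dropped lines return one at a time and are served, so the ordinary arrivals wait.

This establishes the invariant for $h+1$.

After phase $R$, let one ordinary sample arrive in each of $N$ further slots, ending at $T$. In each of these slots $V_t^H=1$. Policy $\pi$ holds samples of latencies $0,1,\dots,R$, so $V_t^\pi=G(R+1)$. No ordinary sample ever has latency above $R$, so none becomes critical. The contribution of the phases does not depend on $N$. Hence $O^\pi/O^H\to G(R+1)$ as $N\to\infty$. ∎

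**NOTE II.** In Step 4, no slot contains two critical samples and no deadline is graced. The limit also does not depend on the utilities assigned to regenerated samples. The lower bound therefore holds under every conflict rule and with formula (1).

### D. The Closed Loop with Drops

Lemmas III and IV do not use the order in which critical samples are ranked. They give a guarantee that needs neither (A1) nor (A3).

**Theorem-IV:** *Assume (A2) and (A4). Allow arbitrary reset times and any ranking of critical samples. Let $\pi$ be work-conserving.*

*(a) If every regenerated sample $j$ has utility at most $u(t-a_j)$ in slot $t$, then $E[O^\pi]\le G(M)\,E[O^H]$.*

*(b) If utilities are given by (1), then $E[O^\pi]\le2G(M)\,E[O^H]$.*

*Under the freshest-first rule, and also under the penalized rule of [2], there are instances satisfying the hypotheses of both parts whose ratio is arbitrarily close to $G(M)$.*

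**Proof:** We attach *clocks* to the run of $\pi$. In (a), a clock starts when a sample arrives and stops when it is served. In (b), a clock starts with each attempt and stops when that attempt ends. In both cases, at most $M$ clocks run at once. Each active sample has its own running clock, and its utility is at most $u(t-b)$, where $b$ is the starting slot of that clock.

List the starting slots as $b_1\le b_2\le\cdots$. Let $n_t$ clocks have started by slot $t$, and let $m_t$ have stopped before it. Replacing the running clocks by the most recently started ones gives

$$V_t^\pi\le\sum_{r=m_t+1}^{n_t}u(t-b_r).\tag{11}$$

Only slots in which $\pi$ serves a sample contribute to $\sum_tC_tV_t^\pi$, and $m_t$ increases strictly along these slots. An index $r$ occurs in (11) only if $t\ge b_r$ and $1\le r-m_t\le M$. It therefore occurs in at most $M$ service slots, and the $k$-th of them is no earlier than $\theta_k(b_r)$. Hence

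$$\sum_tC_tV_t^\pi\le\sum_r\sum_{k=1}^Mg_k(b_r).$$

The number of clocks starting in slot $b$ is independent of $g_k(b)$. By Lemma-IV,

$$pE[O^\pi]\le G(M)\,E\sum_rf(b_r).\tag{12}$$

In (a), $\sum_rf(b_r)=\sum_jf(a_j^\pi)$.

In (b), a regenerated attempt starting in slot $b$ follows a drop in an ON slot $s<b$. In slot $s$, $\pi$ served some other sample $j$, and $f(b)\le f(a_j^\pi)$ because $a_j^\pi<b$. There is at most one drop per slot, so distinct regenerations are assigned distinct samples. Thus $\sum_rf(b_r)\le2\sum_jf(a_j^\pi)$.

Finally, $f$ is nonnegative and nonincreasing, so Lemma-III gives $\sum_jf(a_j^\pi)\le\sum_jf(a_j^H)$ under the coupling. Both bounds now follow from (12) and (8).

For the lower bound, the case $M=1$ is trivial, so let $M\ge2$. Take $p=1$, zero setup and reset times, and all deadlines equal to $D_{\max}=1$. Let all $M$ lines wake in slot 1. Under a work-conserving policy, one sample arrives in every later slot. It has the highest utility and no penalty, so it is the hard sample under either rule. HLF-D always serves it, and

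$$V_t^H=1+(M-1)t^{-\beta}.$$

Let $\pi$ serve the hard sample in slot 1, and thereafter the sample with the earliest arrival. Each later arrival is dropped once, returns in the next slot, and is never hard again. By (1), its utility is exactly $u(t-a_j)$. For $t\ge M$, the active samples have arrival slots $t-M+1,\dots,t$, so $V_t^\pi=G(M)$. The ratio tends to $G(M)$ as $T\to\infty$. ∎

## V. RESULTS AND DISCUSSION

The examples in this section are exact calculations with $\beta=1$.

*A three-sensor counterexample.* Take $M=3$, $T=4$, $p=1$, reset time 1, $D_{\max}=3$ and setup times exceeding $T$. Samples 1 and 2 arrive in slot 1, and sample 3 arrives in slot 3. The first deadline of sample 1 is 1, and all other deadlines are 3. The policy $\pi$ of Step 4 serves sample 2 first and drops sample 1. Table-II lists the utilities under (1).

**TABLE-II. Total Active Utility in Each Slot**

| Policy | $t=1$ | $t=2$ | $t=3$ | $t=4$ | Sum |
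|---|---|---|---|---|---|
| HLF-D | $2$ | $1/2$ | $1$ | $0$ | $14/4$ |
| $\pi$ | $2$ | $0$ | $1+1/4$ | $1/2$ | $15/4$ |

Both policies are work-conserving and face the same arrivals, so this contradicts [2, Theorem-I]. In slot 3, $\pi$ has two active samples and HLF-D has one, which is the situation that the proof in [2] excludes. The two expected objectives are polynomials in $p$, so the gap persists for all $p$ close to 1.

*The conflict rule.* Theorem-I fails under the penalized ranking of [2], even against a loss-free competitor. For $T=100$, the penalty in [2] removes more than half the utility of a graced sample. Let samples 1 and 2 arrive in slot 1 with deadlines 4 and 20, and let sample 3 arrive in slot 3 with deadline 1. Setup times exceed $T$, and only slots 2 and 3 are OFF.

HLF-D may break the initial tie in favor of sample 1. It then serves sample 3 in slot 4 and has $V_5=1/5$. A competitor serves sample 2 first. In slot 4, its sample 1 has utility $1/4$ and outranks the penalized sample 3. The competitor serves sample 1 and has $V_5=1/3$. The totals agree in every other slot.

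*The attempt ordering.* The lower-bound instance in Theorem-IV has common arrivals and zero reset times. Hence (A3) cannot be removed from Theorem-I(b)(ii) or Theorem-III. Formula (1) violates the ordering once grace lets a first attempt exceed latency $D_{\max}$.

*The policy class in the closed loop.* The staleness comparison in Theorem-II cannot be extended to all policies. Take one line that wakes in slot 1, with setup time 1, long deadlines and $(C_1,C_2,C_3)=(1,1,0)$. Serving in slot 1 gives staleness 0 in slot 2 and staleness 1 in slot 4. Waiting until slot 2 reverses these values. No policy is best in both slots.

## VI. CONCLUSION

With freshest-first conflict avoidance and common arrivals, HLF-D minimizes the sorted staleness vector in every slot, on any number of observed channels and against any competitor. In a symmetric closed loop, it maximizes the expected utility of information among work-conserving loss-free policies. It need not maximize that utility once competitors may drop samples that later return. Under the hypotheses of Theorem-III, the worst-case ratio is exactly $G(R+1)$, so optimality is guaranteed precisely when $R=0$.

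Three questions are left open: the factor of two in Theorem-IV(b), the exact ratio for a fixed $p<1$, and scheduling over several channels whose states are not observed in advance.
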